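# A Short Proof of the Discretization Guarantee for Maximin Strategies in Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-player zero-sum games with infinite strategy spaces whose utility is drawn from a Gaussian process. The main theorem of Marchesi, Trovò, and Gatti states that a grid of explicit size preserves the maximin value up to $\epsilon$ with high probability. We prove it, with the same hypotheses and constants, from one observation: when the players are restricted to the grid one at a time, the two errors have opposite signs. The proof has no case analysis and never examines a best response or an optimal strategy. We then give a short analysis of their fixed-confidence algorithm. The strategy it learns on the grid is $2\epsilon$-maximin, and we show that the factor $2$, missing from the published corollary, is necessary.

**Keywords:** simulation-based games, maximin strategies, discretization

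## 1 Introduction

In many strategic problems studied in AI, payoffs are known only through a noisy and expensive simulator. Such *simulation-based games* (SBGs) [9] often have continuous strategies, whereas most learning methods with guarantees need finitely many. The natural remedy is to learn on a grid, and one must then know how much the grid loses.

Marchesi, Trovò, and Gatti [7] answer this question for utilities drawn from a *Gaussian process* (GP). The theorem they designate as their main result [7, Theorem 6.1] gives a grid size for which the finite and infinite games have maximin values within $\epsilon$ of each other, with probability at least $1-\delta/2$. Their learning guarantees for infinite SBGs rest on it.

### 1.1 Original Contributions

We give a simpler proof of that theorem, which is Theorem 2 below. Restricting the maximizer to the grid lowers the value by an amount in $[0,\epsilon]$. Restricting the minimizer as well raises it by an amount in $[0,\epsilon]$. The net change is therefore at most $\epsilon$ in absolute value. **The complete proof is Appendix B.1, and it uses no other result of this paper or of [7].** The same argument covers arbitrary discretizations in any dimension (Theorem 3).

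The remaining results determine what the theorem yields for learning. We analyze the M-GP-LUCB algorithm of [7] on finite games (Theorem 1) and on grids (Corollary 1). Here two published statements need correction: the query bounds need an additive term, and the accuracy of the returned strategy is $2\epsilon$ rather than $\epsilon$ (Proposition 1). Neither correction affects the main theorem.

## 2 Related Works

The only earlier proof of Theorem 2 that we know is in [7, Appendix C]. Following Srinivas et al. [8], it first obtains a Lipschitz bound with high probability, and we keep this step. It then distinguishes which of the two games has the larger value. One case uses a three-term decomposition through a rounded maximin strategy and a grid best response to it. The other first assumes that the maximin strategy is on the grid, and then removes that assumption. Our proof needs none of these steps.

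That proof also asserts that a grid best response lies within half a grid step of an exact one, which can fail. For $u(x,y)=-y-2\sin(2\pi y)$, the best response on $\{0,\frac12,1\}$ is $1$, while every best response on $[0,1]$ lies in $(0,\frac12)$. Comparing only values avoids this difficulty.

Approximating a game on finite nets is classical and goes back at least to Wald [10]. Guggenberger and Huang [2, Lemma 1] prove convergence when one player is discretized. Closest to our argument, Krishna et al. [6] restrict two players in turn in a stochastic game. They add the two errors by the triangle inequality, which here would give $2\epsilon$ and miss the theorem. Keeping the signs recovers its constant. We claim no novelty for the half-discretized game, and the sign observation may well be folklore.

For finite games, M-GP-LUCB derives from M-LUCB of Garivier et al. [1], itself based on LUCB [4]; see [3, 5] for deeper game trees. Our proof of Theorem 1 takes the midpoint threshold and the counting scheme from [1, 4], and the confidence event from [8]. Where [7] invokes [1, Lemma 10], we prove the needed fact directly by showing that two confidence intervals overlap.

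## 3 Preliminaries

A game $\Gamma=(\mathcal X,\mathcal Y,u)$ consists of two strategy spaces and a utility $u$ on $\Pi:=\mathcal X\times\mathcal Y$, which the first player maximizes and the second minimizes. As in [7], infinite strategy spaces are closed subintervals of $[0,1]$, except in Section 5.2. Write

$$
v(x):=\min_{y\in\mathcal Y}u(x,y),\qquad V(A,B):=\max_{x\in A}\min_{y\in B}u(x,y).
$$

A *maximin strategy* $x^*$ maximizes $v$. Together with a best response to it, it forms a *maximin profile* $\boldsymbol\pi^*$, so that $u(\boldsymbol\pi^*)=V(\mathcal X,\mathcal Y)$. A strategy $x$ is *$\epsilon$-maximin* if $v(x)\ge u(\boldsymbol\pi^*)-\epsilon$.

### 3.1 Simulation-Based Games

In round $t$, the learner queries a profile $\boldsymbol\pi_t$ and observes $u(\boldsymbol\pi_t)$ plus independent $\mathcal N(0,\lambda)$ noise, where $\lambda>0$. After some number $T$ of rounds, it stops and recommends a strategy. Probabilities are taken over both the noise and the draw of $u$.

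### 3.2 Gaussian Processes

The utility is drawn from $\mathrm{GP}(\mathbf 0,k)$, where $k(\boldsymbol\pi,\boldsymbol\pi)=\sigma^2\le1$. Given the first $t$ queries and answers, $u$ is again a GP. We denote its mean, covariance, and variance by $\mu_t$, $k_t$, and $\sigma_t^2$. Gaussian conditioning gives

$$
\sigma_t^2(\boldsymbol\pi)=\sigma_{t-1}^2(\boldsymbol\pi)-\frac{k_{t-1}(\boldsymbol\pi,\boldsymbol\pi_t)^2}{\lambda+\sigma_{t-1}^2(\boldsymbol\pi_t)}.\tag{1}
$$

## 4 Fixed-Confidence Setting

In this section, the players have $n\ge2$ and $m\ge2$ strategies, and $\sigma>0$. Fix exploration terms $0<\beta_0=\beta_1\le\beta_2\le\cdots$, and let $L_t:=\mu_t-\sqrt{\beta_t}\,\sigma_t$ and $U_t:=\mu_t+\sqrt{\beta_t}\,\sigma_t$. We run M-GP-LUCB with zero stopping tolerance, as in the analysis of [7]. At each even $t\ge0$, it does the following.

1. For every $x$, choose $\gamma_t(x)\in\arg\min_yL_t(x,y)$ and set $I_t(x):=[L_t(x,\gamma_t(x)),\,U_t(x,\gamma_t(x))]$.
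2. Choose $\bar x_t\in\arg\max_x\min_y\mu_t(x,y)$. Among the other strategies, choose $x_t'$ whose interval has the largest right endpoint.
3. If $I_t(\bar x_t)$ lies strictly to the right of $I_t(x_t')$, stop and recommend $\bar x_t$. Otherwise, query $(\bar x_t,\gamma_t(\bar x_t))$ and $(x_t',\gamma_t(x_t'))$.

As in [7], assume that the maximin strategy is almost surely unique. Let $c$ be the midpoint of $v(x^*)$ and $\max_{x\ne x^*}v(x)$. The hardness term $H^*(u)$ of [1, 7] is

$$
H:=\sum_{\boldsymbol\pi\in\Pi}\Delta(\boldsymbol\pi)^{-2},\qquad \Delta(x,y):=\max\{u(x,y)-v(x),\ |c-v(x)|\}.
$$

Let $E$ be the event that $L_t\le u\le U_t$ on $\Pi$ for all even $t\le T$.

**Theorem 1.** *On $E$, M-GP-LUCB can only recommend $x^*$, and*

$$
T\le\inf\Big\{t\ge1\text{ integer}:\ 8\lambda H\beta_t+2nm\big(1-\tfrac{\lambda}{\sigma^2}\big)<t\Big\}.\tag{2}
$$

*If $\delta\in(0,1)$ and $\beta_t=2\log\frac{nm\pi^2t^2}{6\delta}$ for $t\ge1$, then $\mathbb P(E)\ge1-\delta$ and, on $E$,*

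$$
T\le64\lambda H\log\Big(64\lambda H\pi\sqrt{\tfrac{nm}{6\delta}}\Big)+4nm.\tag{3}
$$

When $\lambda\ge2\sigma^2$, bound (2) implies the first bound of [7, Theorem 4.1]. Bound (3) has the same leading term as the second, without its iterated logarithm or side condition.

The bounds in [7] have no positive additive term, but one is needed. For fixed $u$ and $\lambda=\sqrt\delta\to0$, they fall below $2$, although the algorithm always makes at least two queries.

## 5 Simulation-Based Games with Infinite Strategy Spaces

We first treat evenly spaced grids, and then general finite sets of strategies.

### 5.1 Guarantees for Evenly-Spaced Grids

Let $\Gamma(K)=(\mathcal X_K,\mathcal Y_K,u)$ be the game obtained by keeping $K$ equally spaced points of each interval, endpoints included. The hypothesis on the kernel is that of [7, 8].

**Assumption 1 (Kernel Smoothness).** *The sample paths of $u$ are differentiable, and there are $a,b>0$ such that, for all $L>0$ and each coordinate $z\in\{x,y\}$,*

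$$
\mathbb P\Big(\sup_\Pi\Big|\frac{\partial u}{\partial z}\Big|>L\Big)\le ae^{-L^2/b^2}.
$$

In particular, $u$ is almost surely Lipschitz, so all the extrema we use are attained. We can now state the main theorem.

**Theorem 2** ([7, Theorem 6.1]). *Let $u$ be drawn from a $\mathrm{GP}(\mathbf 0,k)$ satisfying Assumption 1. Let $\epsilon>0$, $\delta\in(0,2)$, and*

$$
K\ge K_\epsilon:=\Big\lceil\frac b{2\epsilon}\sqrt{\log\frac{4a}\delta}\,\Big\rceil+1.
$$

*If $\overline{\boldsymbol\pi}$ is a maximin profile of $\Gamma(K)$, then*

$$
\mathbb P\big(|u(\boldsymbol\pi^*)-u(\overline{\boldsymbol\pi})|\le\epsilon\big)\ge1-\frac\delta2.
$$

The definition of $K_\epsilon$ presupposes $4a\ge\delta$. If $4a=\delta$, letting $L\downarrow0$ in Assumption 1 shows that $u$ is constant with probability at least $1-\delta/2$, and there is nothing to prove. We therefore take $4a>\delta$ from now on.

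Theorem 2 compares the values of two games. When a strategy learned on the grid is played, the opponent may reply off the grid, which costs up to another $\epsilon$.

**Corollary 1.** *In the setting of Theorem 2, let $\delta<1$ and suppose that $\Gamma(K)$ almost surely has a unique maximin strategy. Run M-GP-LUCB on $\Gamma(K)$ with $\beta_t=2\log\frac{K^2\pi^2t^2}{3\delta}$. With probability at least $1-\delta$, it recommends a $2\epsilon$-maximin strategy of $\Gamma$ within*

$$
64\lambda H\log\frac{64\lambda H\pi K}{\sqrt{3\delta}}+4K^2
$$

*rounds, where $H$ is the hardness term of $\Gamma(K)$.*

Thus $K\ge K_{\epsilon/2}$ suffices for accuracy $\epsilon$. Both losses can be nearly attained at once.

**Proposition 1.** *For every $\theta\in(0,1)$, there are a unit-variance GP on $[0,1]^2$ satisfying Assumption 1, an $\epsilon>0$, and a $\delta\in(0,1)$ with the following property. The game $\Gamma(K_\epsilon)$ almost surely has a unique maximin strategy $\bar x$ and, with probability greater than $2\delta$,*

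$$
u(\boldsymbol\pi^*)-u(\overline{\boldsymbol\pi})>\theta\epsilon\qquad\text{and}\qquad u(\overline{\boldsymbol\pi})-v(\bar x)>\theta\epsilon.
$$

The first inequality shows that the error $\epsilon$ in Theorem 2 cannot be reduced by any constant factor. Moreover, by Theorem 1, the algorithm of Corollary 1 recommends $\bar x$ with probability at least $1-\delta/2$. It therefore loses more than $2\theta\epsilon$ with probability greater than $3\delta/2$. Hence the factor $2$ is optimal, and the accuracy $\epsilon$ claimed in [7, Corollary 6.2] fails in general.

### 5.2 Arbitrary Discretization

The proof uses the grid only through the distance from a strategy to its nearest grid point. Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact and convex, with finite subsets $A$ and $B$. Suppose that every point of $\mathcal X$ is within $\ell_1$-distance $r_x$ of $A$, and every point of $\mathcal Y$ is within $\ell_1$-distance $r_y$ of $B$.

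**Theorem 3.** *Suppose that Assumption 1 holds for each of the $2d$ coordinates. Let $\delta\in(0,2)$ and $L:=b\sqrt{\log(4ad/\delta)}$. With probability at least $1-\delta/2$,*

$$
-Lr_y\le V(\mathcal X,\mathcal Y)-V(A,B)\le Lr_x.
$$

For $d=1$, this gives the bound $L\max\{r_x,r_y\}$ of [7, Section 6.2].

## 6 Discussion and Future Works

Discretizing both players perturbs the value by no more than the larger of the two rounding errors, because the errors point in opposite directions. For the strategy that is actually played, they can add up.

We have not examined the fixed-budget algorithm of [7]. Also, the kernel in Proposition 1 is built for the purpose, so it would be interesting to determine the best grid size for standard stationary kernels.

## References

[1] A. Garivier, E. Kaufmann, and W. M. Koolen. Maximin action identification: A new bandit framework for games. *COLT*, 2016.

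[2] P. Guggenberger and J. Huang. On the numerical approximation of minimax regret rules via fictitious play. arXiv:2503.10932, 2025.

[3] R. Huang, M. M. Ajallooeian, C. Szepesvári, and M. Müller. Structured best arm identification with fixed confidence. arXiv:1706.05198, 2017.

[4] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

[5] E. Kaufmann and W. M. Koolen. Monte-Carlo tree search by best arm identification. arXiv:1706.02986, 2017.

[6] S. Krishna, D. Latha, D. Reji, and A. Trivedi. Stochastic games with distributional entropy objectives. arXiv:2611.18470, 2026.

[7] A. Marchesi, F. Trovò, and N. Gatti. Learning probably approximately correct maximin strategies in simulation-based games with infinite strategy spaces. arXiv:1911.07755, 2019.

[8] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

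[9] Y. Vorobeychik and M. P. Wellman. Strategic analysis with simulation-based games. *Winter Simulation Conference*, 2009.

[10] A. Wald. *Statistical Decision Functions*. Wiley, 1950.

## A Proofs for the Fixed-Confidence Setting

**Proof of Theorem 1.** We work on $E$ until the last step.

*Correctness.* The interval $I_t(x)$ contains both $v(x)$ and $u(x,\gamma_t(x))$, because

$$
\min_yL_t(x,y)\le v(x)\le u(x,\gamma_t(x))\le U_t(x,\gamma_t(x)).
$$

When the algorithm stops, $I_t(\bar x_t)$ lies strictly to the right of every other interval, so $\bar x_t=x^*$.

*One queried interval contains $c$.* Suppose that the algorithm does not stop at the even round $t$. Then $I_t(\bar x_t)$ is not strictly to the right of $I_t(x_t')$. It is not strictly to the left either, since

$$
\min_yL_t(x_t',y)\le\min_y\mu_t(x_t',y)\le\min_y\mu_t(\bar x_t,y)\le U_t(\bar x_t,\gamma_t(\bar x_t)).
$$

So their union is an interval. It contains the largest of all right endpoints, which is at least $v(x^*)>c$. It also contains $\min\{v(\bar x_t),v(x_t')\}<c$. Hence $c\in I_t(x)$ for some $x\in\{\bar x_t,x_t'\}$.

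Charge round $t$ to the queried profile $\boldsymbol\pi=(x,\gamma_t(x))$. Its interval contains $c$, $v(x)$, and $u(\boldsymbol\pi)$, so $\Delta(\boldsymbol\pi)\le2\sqrt{\beta_t}\,\sigma_t(\boldsymbol\pi)$.

*Counting.* By (1), the quantity $\sigma_t^{-2}(\boldsymbol\pi)$ never decreases, and it grows by $1/\lambda$ whenever $\boldsymbol\pi$ is queried. A profile charged at round $t$ has therefore been queried at most

$$
M_t(\boldsymbol\pi):=\frac{4\lambda\beta_t}{\Delta(\boldsymbol\pi)^2}-\frac\lambda{\sigma^2}
$$

times before. This bound is nondecreasing in $t$. It is also nonnegative, since $E$ at round $0$ puts all utilities in one interval of length $2\sqrt{\beta_0}\,\sigma$.

Fix an integer $t$ with $1\le t\le T$. At least $t/2$ even rounds precede $t$. Each charge is followed by a query of the charged profile, so at most $M_t(\boldsymbol\pi)+1$ of these rounds are charged to $\boldsymbol\pi$. Summing over profiles gives

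$$
t\le8\lambda H\beta_t+2nm\big(1-\tfrac\lambda{\sigma^2}\big),\tag{4}
$$

which proves (2).

For the specified $\beta_t$, put $\alpha:=32\lambda H$ and $C:=\pi\sqrt{nm/(6\delta)}$. Using $\log z\le z$ with $z=t/(2\alpha)$, we get

$$
8\lambda H\beta_t=\alpha\log(Ct)\le\alpha\log(2\alpha C)+t/2.
$$

By (4), every such $t$ is at most $2\alpha\log(2\alpha C)+4nm$. Thus $T$ is finite and satisfies (3).

*Probability of $E$.* Given the history up to round $t$, the utility $u(\boldsymbol\pi)$ has law $\mathcal N(\mu_t(\boldsymbol\pi),\sigma_t^2(\boldsymbol\pi))$. It thus lies outside its confidence interval with probability at most $e^{-\beta_t/2}$. Since $\beta_0=\beta_1$ and only even rounds matter, a union bound gives $\mathbb P(E^c)\le nm\sum_{t\ge1}e^{-\beta_t/2}=\delta$. ∎

## B Proofs for Simulation-Based Games with Infinite Strategy Spaces

### B.1 The Main Theorem

**Proof of Theorem 2.** Let $L:=b\sqrt{\log(4a/\delta)}$. By Assumption 1, with probability at least $1-2ae^{-L^2/b^2}=1-\delta/2$, both partial derivatives of $u$ are at most $L$ in absolute value. Every strategy $z$ is within $\frac1{2(K-1)}\le\frac\epsilon L$ of a nearest grid point $[z]$. On this event, by the mean value theorem, consecutive functions in the list

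$$
u(x,y),\qquad u([x],y),\qquad u([x],[y])
$$

differ by at most $\epsilon$ everywhere. So do their max-min values, which are

$$
V(\mathcal X,\mathcal Y),\qquad V(\mathcal X_K,\mathcal Y),\qquad V(\mathcal X_K,\mathcal Y_K).
$$

The middle value, call it $W$, is the smallest of the three, because there only the maximizer is restricted. Hence the outer values, $u(\boldsymbol\pi^*)$ and $u(\overline{\boldsymbol\pi})$, both lie in $[W,W+\epsilon]$. ∎

### B.2 Consequences and Sharpness

**Proof of Corollary 1.** Apply Theorem 1 to $\Gamma(K)$ with $\delta/2$ in place of $\delta$. With probability at least $1-\delta/2$, the algorithm recommends the maximin strategy $\bar x$ of $\Gamma(K)$ within the stated number of rounds. On the event of Appendix B.1,

$$
v(\bar x)\ge\min_{y\in\mathcal Y}u(\bar x,[y])-\epsilon=u(\overline{\boldsymbol\pi})-\epsilon\ge u(\boldsymbol\pi^*)-2\epsilon.
$$

The two events hold together with probability at least $1-\delta$. ∎

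**Proof of Proposition 1.** Choose $s\in(0,\frac15)$ so small that

$$
\kappa:=\frac{\theta}{(1-5s)\cos 2s}<1.
$$

*A deterministic game.* We hide a ridge and a pit between the points of the grid $\{0,\frac12,1\}^2$. With $z_+:=\max\{z,0\}$, define on $\mathbb R^2$

$$
g(x,y):=(1-s)\Big[\big(\tfrac14-|x-\tfrac34|\big)_+-\big(\tfrac14-|x|-|y-\tfrac14|\big)_+\Big]-sx.
$$

The two terms in brackets have disjoint supports, so $g$ is $1$-Lipschitz in each variable. Convolving with a sufficiently narrow smooth probability density gives a smooth $f$ with the same Lipschitz bounds and $|f-g|\le s/8$. In particular, $|f|\le1$ on $[0,1]^2$.

On the grid, $g=-sx$, so the three rows of $f$ lie within $s/8$ of $0$, $-s/2$, and $-s$. Thus $0$ is the unique grid maximin strategy for $f$, and the grid value $w$ satisfies $|w|\le s/8$. Since $g(\frac34,y)=\frac14-s$ for all $y$ and $g(0,\frac14)=-\frac{1-s}4$, on $[0,1]^2$ we have

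$$
\max_x\min_yf(x,y)-w\ge\frac{1-5s}4,\qquad w-\min_yf(0,y)\ge\frac{1-5s}4.\tag{5}
$$

*The process.* Write two independent standard normal variables as $(Z,Z')=(R\cos\Phi,R\sin\Phi)$. Then $\Phi$ is uniform on $(-\pi,\pi]$ and independent of $R$, and $\mathbb P(R>r)=e^{-r^2/2}$. Set

$$
u:=Z\sin(sf)+Z'\cos(sf)=R\sin(sf+\Phi).
$$

This is a centered GP of unit variance. Its partial derivatives are at most $sR$ in absolute value, so Assumption 1 holds with $a=1$ and $b=\sqrt2\,s$. Take $\epsilon:=\frac s4\sqrt{2\log(4/\delta)}$, which gives $K_\epsilon=3$.

At grid points in different rows, the values of $sf$ are distinct modulo $2\pi$. The corresponding values of $u$ are therefore almost surely distinct, so $\bar x$ is almost surely unique.

*The two losses.* If $|\Phi|\le s$, the map $z\mapsto R\sin(sz+\Phi)$ is increasing on $[-1,1]$, with slope at least $sR\cos2s$. It commutes with maxima and minima, so $\bar x=0$. By (5), both differences in the statement are then at least $sR(1-5s)\cos(2s)/4$. They exceed $\theta\epsilon$ if, in addition, $R>\kappa\sqrt{2\log(4/\delta)}$.

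The conditions on $\Phi$ and $R$ hold together with probability $\frac s\pi(\delta/4)^{\kappa^2}$. Since $\kappa<1$, this exceeds $2\delta$ for all sufficiently small $\delta$. ∎

**Proof of Theorem 3.** With probability at least $1-2d\,ae^{-L^2/b^2}=1-\delta/2$, all partial derivatives are at most $L$ in absolute value. By convexity and the mean value theorem, rounding $x$ to $A$ then changes $u$ by at most $Lr_x$, and rounding $y$ to $B$ changes it by at most $Lr_y$. As in Appendix B.1,

$$
0\le V(\mathcal X,\mathcal Y)-V(A,\mathcal Y)\le Lr_x,\qquad 0\le V(A,B)-V(A,\mathcal Y)\le Lr_y.
$$

Subtracting the second difference from the first gives the claim. ∎
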